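\documentclass[runningheads]{llncs}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Maximizing Modular plus Non-monotone Submodular Functions with
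$\sqrt n$ Linear Programs or $n^{1/3}$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Submodular and Modular Sums with Few Linear Programs}
\institute{}
\maketitle

\begin{abstract}
Continuous greedy methods access their constraint through one operation,
the solution of a linear program (LP). Sun, Wu, Xu and Zhou maximize
$F+L$ over a down-closed polytope in $[0,1]^n$, where $F$ and $L$ extend a
non-negative submodular function $f$ and a modular function
$\ell=\ell^+-\ell^-$ of arbitrary sign. Their algorithm solves
$\Theta(n^2/\epsilon)$ LPs, and the weights of each depend on all earlier
answers. We ask how many LPs are needed and how adaptive their weights
must be. For the guarantee
$(1-\mathcal O(\epsilon))\bigl(\frac1e f(OPT)+(1-\frac1e)\ell^+(OPT)\bigr)
-\ell^-(OPT)$, with fixed $\epsilon$ and the usual small additive error,
the optimal number of LPs is $\Theta(\sqrt n)$. If polynomially many LPs
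may be solved at once, the optimal number of rounds is
$\widetilde\Theta(n^{1/3})$. Both algorithms run in polynomial time, and
both attain the coefficient $1-1/e-\mathcal O(\epsilon)$ when $f$ is
monotone. Both lower bounds are unconditional. They hold for randomized
algorithms and every constant approximation factor, even when $f$ is
monotone and $\ell=0$.

\keywords{Submodular maximization \and Modular function \and Measured
continuous greedy \and Linear optimization oracle \and Adaptivity}
\end{abstract}

\section{Introduction}
Submodular maximization contains classical problems such as max-cut and
max-$k$ coverage, and it models tasks such as influence maximization
\cite{KKT03}. A standard way to handle a constraint is to optimize the
multilinear extension over a polytope $\cP$ and then round. The continuous
greedy of C\u{a}linescu et al.\ \cite{CCPV11} performs the first step with
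factor $1-1/e$ for monotone functions. The measured continuous greedy of
Feldman et al.\ \cite{FNS11} gives $1/e$ for non-monotone functions and
down-closed $\cP$. Neither needs a description of $\cP$. They only need a
routine that maximizes linear functions over it.

Sviridenko et al.\ \cite{SVW17} added a modular term $\ell$ to a monotone
function $f$ and obtained $(1-1/e)f(OPT)+\ell(OPT)$, up to a small error.
Their algorithm guesses $\ell(OPT)$ and adds a constraint to $\cP$.
Feldman \cite{Feldman21} avoided both steps by giving $f$ a weight that
grows with time. His algorithm solves $\lceil 2+n^2/\epsilon\rceil$ LPs
over $\cP$ itself. Lu et al.\ \cite{LYG21} treated non-monotone $f$ with
non-positive $\ell$. Sun et al.\ \cite{SWXZ22} allowed both signs, and
their \textsc{Measured Continuous Greedy with Adaptive Weights} solves
$\lceil 2n^2/\epsilon\rceil$ LPs. They state their guarantee through the
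ratio $\beta=\ell^+(OPT)/\ell^-(OPT)$, and it amounts to
$\frac1e f(OPT)+\frac1e\ell^+(OPT)-\ell^-(OPT)$. Bodek and Feldman
\cite{BF22} studied the unconstrained case. Qi \cite{Qi22} raised the
coefficient of $\ell^+$ to $1-1/e$ and proved that, even over a matroid,
the coefficients of $f$ and $\ell^+$ cannot sum to more than $1$ with
polynomially many queries. For $\ell=0$, factors above $1/e$ are known;
see \cite{BF24,AD26,Thr26}.

In this paper we count the LPs. Each of them may be a matching or flow
computation, and in the algorithms above they must be solved one after
another. We ask two questions. \emph{How many LPs are needed? How many
times must their weights be adapted to earlier answers?}

For matroids, Badanidiyuru and Vondr\'ak \cite{BV14} need only
$\mathcal O(1/\epsilon)$ steps, but their steps use independence queries
and the exchange property. For general down-closed polytopes, we know of
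no earlier upper bound sublinear in $n$ for either question, even when $f$
is monotone and $\ell=0$. Bruggmann and Zenklusen \cite{BZ19} showed that
polynomially many LPs do not suffice to find a good \emph{integral}
solution, which says nothing about the cost of the relaxation. Work on
adaptivity, starting with \cite{BS18}, counts rounds of queries to $f$. We
allow those queries to be fully adaptive and count rounds of access to
$\cP$.

\subsection{Our Contribution}
We answer the first question up to a constant factor and the second up to
logarithmic factors. Our target is a point $\x\in\cP$ such that every
feasible set $S$ satisfies
\begin{equation}\label{eq:target}
F(\x)+L(\x)\ge(1-6\epsilon)\Bigl(\tfrac1e f(S)
+\bigl(1-\tfrac1e\bigr)\ell^+(S)\Bigr)-\ell^-(S)-\epsilon\tau ,
\end{equation}
where $\tau$ is the largest value of $f$ on a set of size at most one.
These are the coefficients of \cite{Qi22}, and they dominate those of
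\cite{SWXZ22}.

\begin{theorem}[Informal]
Guarantee \eqref{eq:target} can be achieved in polynomial time, with high
probability, by solving $\mathcal O(\sqrt n\,\epsilon^{-3/2})$ LPs.
\end{theorem}

Longer steps alone do not achieve this: with any step size, the algorithm
of \cite{SWXZ22} needs $\Omega(n)$ LPs. We instead apply each LP solution
one coordinate at a time, in order of decreasing weight, and skip elements
that have stopped being useful. A solution needs few heavy elements, so
they rarely interfere within one step. The losses on light elements
telescope over the steps. The two effects balance at $\sqrt n$ steps.

\begin{theorem}[Informal]
Guarantee \eqref{eq:target} can be achieved in polynomial time, with high
probability, in $\mathcal O(n^{1/3}\epsilon^{-5}\log^4(n/\epsilon))$
rounds of LPs.
\end{theorem}

Here diminishing returns confine the upcoming weights to a known box. This
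lets us reduce the problem to polylogarithmically many entropy
maximizations over $\cP$. We solve their duals with tools from parallel
convex optimization \cite{BJLLS19,CJJ20,CGJS23}, and we recover exactly
feasible primal points.

Both exponents are optimal.

\begin{theorem}[Informal]
Even for monotone $f$ and $\ell=0$, a constant-factor approximation needs
$\Omega(\sqrt n)$ LPs. With polynomially many LPs and value queries in
total, it needs $\Omega((n/\log n)^{1/3})$ rounds of LPs.
\end{theorem}

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and collects technical lemmata.
Section~\ref{sec:analysis} presents and analyzes the algorithms.
Section~\ref{sec:additional} treats plain long steps and the monotone
case. Section~\ref{sec:hard} proves the lower bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
The ground set $\cS$ has $n\ge2$ elements. The function
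$f:2^{\cS}\to\mathbb R_{\ge0}$ is submodular and given by a value oracle.
The modular function $\ell$ is given explicitly. We write
$a^+=\max\{a,0\}$, and $\ell^\pm$ is the modular function with
$\ell^\pm(s)=(\pm\ell(s))^+$. Let $\tau=\max_{|S|\le1}f(S)$. By
submodularity $f\le n\tau$, and all marginal values lie in
$[-n\tau,\tau]$.

The random set $R_{\x}$ contains each $s$ independently with probability
$\x(s)$. The extensions are $F(\x)=\E[f(R_{\x})]$ and
$L(\x)=\sum_s\ell(s)\x(s)$. We write $\x(S)=\sum_{s\in S}\x(s)$. The
symbols $\odot$ and $\vee$ denote the coordinate-wise product and maximum,
and $\x\oplus\p=\x+\p\odot(\one-\x)$.

The polytope $\cP\subseteq[0,1]^n$ is non-empty and down-closed. The
feasible sets are $\cI=\{S:\one_S\in\cP\}$, and $OPT$ maximizes $f+\ell$
over $\cI$. An algorithm accesses $\cP$ only by \emph{solving an LP}: it
submits $\w\in\mathbb R^n$ and receives some point attaining
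$h(\w)=\max_{\z\in\cP}\ip{\w}{\z}$. A \emph{round} is a batch of LPs that
are all submitted before any is answered. Value queries and computation
between rounds are not counted as rounds. Arithmetic on reals and Gaussian
sampling take unit time. We assume that $K=1/\epsilon$ is an integer and
$K\ge8$.

\begin{lemma}[\cite{BFNS14}]\label{lem:sample}
If $\varphi$ is non-negative and submodular, and a random set $Z$ contains
each element with probability at most $\theta$, then
$\E[\varphi(Z)]\ge(1-\theta)\varphi(\emptyset)$. In particular,
$F(\x\oplus\p)\ge(1-\|\p\|_\infty)F(\x)$.
\end{lemma}

For a weight $\lambda\in(0,1]$, let $G=\lambda F+L$ and define
\[
a_s(\x)=F(\x\vee\one_s)-F(\x),\qquad
m_s(\x)=\lambda a_s(\x)+(1-\x(s))\,\ell(s).
\]

\begin{lemma}\label{lem:basic}
\textup{(a)} $G(\x\oplus p\one_s)-G(\x)=p\,m_s(\x)$ for $p\in[0,1]$.
\textup{(b)} $m_s(\x)^+$ is non-increasing in $\x$.
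\textup{(c)} $\sum_{s\in S}a_s(\x)\ge F(\x\vee\one_S)-F(\x)$.
\end{lemma}
\begin{proof}
By multilinearity, $m_s(\x)=(1-\x(s))\,\partial_sG(\x)$, which gives (a).
Both $1-\x(s)$ and $(\partial_sG(\x))^+$ are non-negative and
non-increasing, which gives (b). For (c), apply submodularity at $R_{\x}$
and take expectations. \qed
\end{proof}

The last lemma replaces the usual discretization error $n^2\delta^2\tau$
by a relative error.

\begin{lemma}\label{lem:local}
If $\p\ge0$, $\|\p\|_1\le\epsilon$ and
$\|\p\|_\infty\le\delta\le\epsilon$, then
\[
F(\x\oplus\p)-F(\x)\ge\sum_s\p(s)\bigl(a_s(\x)-2\epsilon\,a_s(\x)^+\bigr)
-\epsilon\delta F(\x).
\]
\end{lemma}
\begin{proof}
The function $\varphi(Z)=F(\x\vee\one_Z)$ is non-negative and submodular,
and $F(\x\oplus\p)=\E[\varphi(R_{\p})]$. Order $\cS$, and let $\pi_s$ be
the probability that $s$ is the first element of $R_{\p}$. Conditioned on
this event, Lemma~\ref{lem:sample} gives
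$\E[\varphi(R_{\p})]\ge(1-\delta)(F(\x)+a_s(\x))$. Hence
\[
F(\x\oplus\p)-F(\x)\ge\sum_s(1-\delta)\pi_s\,a_s(\x)
-\delta F(\x)\sum_s\pi_s .
\]
Finally, $(1-2\epsilon)\p(s)\le(1-\delta)\pi_s\le\p(s)$ and
$\sum_s\pi_s\le\epsilon$. \qed
\end{proof}

\section{Analysis}\label{sec:analysis}
Both algorithms follow Algorithm~\ref{alg:main}. It runs $K$ phases and
keeps the weight $\lambda$ of $F$ fixed within each phase. The growth of
$\lambda$ is taken from \cite{Feldman21,SWXZ22}. The point $\x$ changes
only through Algorithm~\ref{alg:sweep}. The idea of updating one
coordinate at a time, and comparing the gain with the marginals at the end
of a step, comes from \cite{BV14}. The stored vector $\w$ estimates
$(m_s(\x)^+)_s$, and the operation \emph{refresh} is defined in
Section~\ref{sec:est}. The two algorithms differ only in
Line~\ref{line:phase}.

\begin{algorithm}[htbp]
\caption{\textsc{Swept Continuous Greedy}}\label{alg:main}
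\begin{algorithmic}[1]
\REQUIRE $f$, $\ell$, an LP oracle for $\cP$, parameter $\epsilon=1/K$.
\ENSURE $\x$
\STATE $\x\leftarrow\mathbf 0$.
\FOR{$k=1,\dots,K$}
\STATE $\lambda\leftarrow\lambda_k=(1+\epsilon)^{k-1-K}$.
\STATE For every $s$, set $\w(s)\leftarrow\infty$ and refresh $\w(s)$.
\STATE Perform calls \textsc{Sweep}$(\z,\delta)$ with $\z\in\cP$, whose
lengths $\delta$ sum to at most $\epsilon$.\label{line:phase}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{\textsc{Sweep}$(\z,\delta)$}\label{alg:sweep}
\begin{algorithmic}[1]
\FOR{$s\in\cS$, in a given order}
\STATE Refresh $\w(s)$ and set $\bv(s)\leftarrow\w(s)$.
\STATE If $\bv(s)>0$, set $\x(s)\leftarrow\x(s)+\delta\z(s)(1-\x(s))$.
\ENDFOR
\STATE Refresh all of $\w$ and return $\bv$.
\end{algorithmic}
\end{algorithm}

The output is dominated by the sum of the vectors $\delta\z$, and the
lengths sum to at most $1$. So the output lies in $\cP$.

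\subsection{Function Estimation}\label{sec:est}
Let $\zeta=\epsilon\tau/(2n)$. To refresh $\w(s)$, we compute an estimate
$\hat m$ of $m_s(\x)$ from
$\mathcal O(n^4\epsilon^{-2}\log(n/\epsilon))$ fresh samples of $R_{\x}$,
and set $\w(s)\leftarrow\min\{\w(s),(\hat m-\zeta/2)^+\}$. This uses no
LP. There will be polynomially many refreshes. By Hoeffding's inequality
and a union bound, all estimates have error at most $\zeta/2$ with
probability at least $1-1/(2n)$. We assume this event from now on.

\begin{lemma}\label{lem:sweep}
Within a phase, $\w$ is non-negative and non-increasing. Right after
$\w(s)$ is refreshed,
\begin{equation}\label{eq:est}
m_s(\x)^+-\zeta\le\w(s)\le m_s(\x)^+ .
\end{equation}
A call \textsc{Sweep}$(\z,\delta)$ increases $G(\x)$ by at least
$\delta\ip{\bv}{\z}$, and $\bv$ lies between the values of $\w$ after and
before the call.
\end{lemma}
\begin{proof}
The newest estimate satisfies \eqref{eq:est}. The earlier estimates of the
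phase satisfy its left inequality by Lemma~\ref{lem:basic}(b). So their
minimum satisfies \eqref{eq:est}. If $\bv(s)>0$, then $m_s(\x)\ge\bv(s)$
when $s$ is processed, and Lemma~\ref{lem:basic}(a) bounds the gain. The
other claims hold by construction. \qed
\end{proof}

\subsection{Auxiliary Function}
We call a phase that moves from $\x$ to $\x'$ \emph{good} if, for all
$S\in\cI$,
\begin{equation}\label{eq:good}
G(\x')-G(\x)\ge\epsilon(1-4\epsilon)\sum_{s\in S}
\bigl(m_s(\x')-4\epsilon\ell^-(s)\bigr)
-2\epsilon^2\lambda F(\x')-\epsilon^2\tau .
\end{equation}
Let $\x_k$ be the point after phase $k$, and define
$\Gamma_k=\lambda_{k+1}F(\x_k)+L(\x_k)$, where $\lambda_{K+1}=1$.

\begin{lemma}\label{lem:phases}
If all phases are good, the output satisfies \eqref{eq:target} for every
$S\in\cI$.
\end{lemma}
\begin{proof}
Each phase multiplies $1-\x(s)$ by at least $1-\epsilon$. Thus
Lemmata~\ref{lem:sample} and \ref{lem:basic}(c) give, in phase $k$,
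\begin{equation}\label{eq:residual}
\sum_{s\in S}m_s(\x_k)\ge(1-\epsilon)^k\bigl(\lambda_kf(S)+\ell^+(S)\bigr)
-\lambda_kF(\x_k)-\ell^-(S).
\end{equation}
We substitute \eqref{eq:good} and \eqref{eq:residual} into the identity
\[
\Gamma_k-\Gamma_{k-1}=G(\x_k)-G(\x_{k-1})+\epsilon\lambda_kF(\x_k).
\]
The coefficient of $\lambda_kF(\x_k)$ becomes $2\epsilon^2\ge0$. Since
$(1-4\epsilon)(1+4\epsilon)\le1$, we get
\[
\Gamma_k-\Gamma_{k-1}\ge\epsilon(1-4\epsilon)(1-\epsilon)^k
\bigl(\lambda_kf(S)+\ell^+(S)\bigr)-\epsilon\ell^-(S)-\epsilon^2\tau .
\]
Moreover,
\[
(1-\epsilon)^k\lambda_k=\frac{(1-\epsilon^2)^k}{(1+\epsilon)^{K+1}}
\ge\frac{1-2\epsilon}{e},\qquad
\sum_{k=1}^K\epsilon(1-\epsilon)^k\ge(1-\epsilon)\Bigl(1-\frac1e\Bigr).
\]
Now sum over $k$ and use $\Gamma_0\ge0$ and
$\Gamma_K=F(\x_K)+L(\x_K)$. \qed
\end{proof}

\subsection{Approximation Guarantee with Few Linear Programs}
Let $J=\lceil\sqrt{n/\epsilon}\,\rceil$ and $\delta=\epsilon/J$. A
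\emph{sequential phase} repeats the following steps $J$ times.
\begin{enumerate}
\item Set $\bu(s)=(\w(s)-4\epsilon\ell^-(s))^+$ for every $s$.
\item Solve one LP to obtain $\z\in\cP$ with $\ip{\bu}{\z}=h(\bu)$.
\item Call \textsc{Sweep}$(\z,\delta)$ in non-increasing order of $\bu$.
\end{enumerate}
The discount in the first step is there because $m_s$ can be a small
difference between a large submodular gain and a large cost.

\begin{lemma}\label{lem:seq}
A sequential phase is good.
\end{lemma}
\begin{proof}
Let $\x^j,\bu^j$ be the vectors before the $j$-th sweep. Let $\x'$ be the
final point, and let $\bu^{J+1}$ be computed from the final $\w$. Define
\[
H=h(\bu^{J+1}),\qquad\theta=2\delta H/\epsilon,\qquad
\Psi_j=\sum_s\min\{\bu^j(s),\theta\}.
\]
The vectors $\bu^j$ are non-increasing in $j$. Hence $h(\bu^j)\ge H$ and
$n\theta\ge\Psi_1\ge\dots\ge\Psi_{J+1}\ge0$.

Fix $j$, and let $\z,\bv$ belong to the $j$-th sweep. Call $s$
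\emph{heavy} if $\bu^j(s)>\theta$, and \emph{light} otherwise. The heavy
elements are processed first. Let $A$ be the longest prefix of them with
$\delta\z(A)\le\epsilon$. Put $\p=\delta\z\odot\one_A$, and let $\p_{<s}$
be the restriction of $\p$ to the elements before $s$.

When $s\in A$ is processed, the current point is at most
$\x^j\oplus\p_{<s}$. So $\bv(s)\ge m_s(\x^j\oplus\p_{<s})-\zeta$ by
\eqref{eq:est} and Lemma~\ref{lem:basic}(b). Write $m_s,a_s$ for the
values at $\x^j$. The modular part $m_s-\lambda a_s$ does not depend on
the coordinates other than $s$. Telescoping and then applying
Lemma~\ref{lem:local}, we obtain
\begin{align*}
\sum_{s\in A}\p(s)\,m_s(\x^j\oplus\p_{<s})
&=\lambda\bigl(F(\x^j\oplus\p)-F(\x^j)\bigr)
 +\sum_{s\in A}\p(s)(m_s-\lambda a_s)\\
&\ge\sum_{s\in A}\p(s)(m_s-2\epsilon\lambda a_s^+)
 -\epsilon\delta\lambda F(\x^j).
\end{align*}
For $s\in A$ we have $\bu^j(s)>0$. It follows that
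$m_s\ge\bu^j(s)+4\epsilon\ell^-(s)$ and
$\lambda a_s^+\le m_s+\ell^-(s)$. Therefore
\[
m_s-2\epsilon\lambda a_s^+\ge(1-2\epsilon)m_s-2\epsilon\ell^-(s)
\ge(1-2\epsilon)\bu^j(s),
\]
and so
\begin{equation}\label{eq:heavy}
\ip{\bv}{\p}\ge(1-2\epsilon)\ip{\bu^j}{\p}
-\epsilon\delta\lambda F(\x^j)-\delta n\zeta .
\end{equation}

If some heavy element is not in $A$, then
$\|\p\|_1>\epsilon-\delta\ge\epsilon/2$. In this case
$\ip{\bu^j}{\p}\ge\theta\epsilon/2=\delta H$, and the elements outside $A$
contribute a non-negative amount to $\delta\ip{\bv}{\z}$.

Otherwise every $s\notin A$ is light. Since $\bv\ge\bu^{j+1}$ and
$\z\le\one$,
\[
\delta\sum_{s\notin A}\z(s)\bv(s)\ge
\delta\sum_{s\notin A}\z(s)\bu^j(s)-\delta(\Psi_j-\Psi_{j+1}).
\]
We add this to \eqref{eq:heavy} and use $\ip{\bu^j}{\z}\ge H$. In both
cases, the sweep gains at least
\[
\delta\ip{\bv}{\z}\ge(1-2\epsilon)\delta H-\delta(\Psi_j-\Psi_{j+1})
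-\epsilon\delta\lambda F(\x^j)-\delta n\zeta .
\]

Lemma~\ref{lem:sample} gives $F(\x^j)\le F(\x')/(1-\epsilon)\le2F(\x')$.
Also, $\delta n\theta=2\epsilon nH/J^2\le2\epsilon^2H$. Summing over $j$,
the phase gains at least
\[
\epsilon(1-4\epsilon)H-2\epsilon^2\lambda F(\x')-\epsilon n\zeta .
\]
For $S\in\cI$ we have
$H\ge\bu^{J+1}(S)\ge\sum_{s\in S}(m_s(\x')-4\epsilon\ell^-(s))-n\zeta$.
As $2\epsilon n\zeta=\epsilon^2\tau$, this proves \eqref{eq:good}. \qed
\end{proof}

Lemmata~\ref{lem:phases} and \ref{lem:seq} give the first main result.

\begin{theorem}\label{thm:seq}
With sequential phases, Algorithm~\ref{alg:main} solves
$\epsilon^{-1}\lceil\sqrt{n/\epsilon}\,\rceil$ LPs and runs in time
$\mathrm{poly}(n,1/\epsilon)$. Its output lies in $\cP$ and, with
probability at least $1-1/n$, satisfies \eqref{eq:target} for every
$S\in\cI$.
\end{theorem}

\subsection{Approximation Guarantee with Few Rounds}
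We first maximize one explicit concave function in few rounds. We then use
this to choose directions online, and finally assemble a good phase.
Define the shifted entropy regularizer
\[
\mathcal E(\y)=\sum_s\int_0^{\y(s)}\ln(1+nt)\,dt .
\]

The proof of the next lemma combines known techniques. These are Gaussian
smoothing with reweighted samples \cite{BJLLS19,CJJ23}, its use for
$\ell_\infty$-Lipschitz functions \cite{CGJS23}, and acceleration with a
ball oracle \cite{MS13,CJJ20} with the damping of \cite{CHJJS22}. We give
the full argument because our gradients are inexact and we need a feasible
primal point.

\begin{lemma}\label{lem:entropy}
Let $\cY\subseteq\{\y\ge0:\|\y\|_1\le1\}$ be a polytope with an LP oracle.
Let $\psi(\y)=\ip{\bc}{\y}-\mathcal E(\y)$ satisfy
$\|\nabla\psi\|_\infty\le M$ on $[0,1]^n$, where $M\ge1$, and let
$\gamma,\pi\in(0,1/2]$. In
\[
\mathcal O\bigl((M\sqrt{n\log n}/\gamma)^{2/3}\log(nM/\gamma)\bigr)
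\]
rounds and time $\mathrm{poly}(n,M,1/\gamma,1/\pi)$, one can find a convex
combination $\y$ of oracle answers such that
$\psi(\y)\ge\max_{\cY}\psi-11\gamma$ with probability at least $1-\pi$.
\end{lemma}
\begin{proof}
Unmarked norms are Euclidean. Put $\rho=M\sqrt n$, $\mu=\gamma/\rho^2$ and
$\sigma=\gamma/\sqrt{2\ln(2n)}$. Let $\xi\sim N(0,\sigma^2I)$, so that
$\E\|\xi\|_\infty\le\gamma$.

\smallskip\noindent\emph{Step 1: a smooth dual.}
Let $h_{\cY}(\q)=\max_{\y\in\cY}\ip{\q}{\y}$, and let $\bo(\q)$ be the
oracle's answer, which is unique for almost all $\q$. The convex function
$\bar h(\q)=\E[h_{\cY}(\q+\xi)]$ satisfies
$h_{\cY}\le\bar h\le h_{\cY}+\gamma$. Its gradient is
$\bar\bo(\q)=\E[\bo(\q+\xi)]\in\cY$. This gradient is $1/\sigma$-Lipschitz
by Pinsker's inequality, since $\|\bo\|\le1$.

Let $\phi(\q)=\max_{\y\in[0,1]^n}(\psi(\y)-\ip{\q}{\y})$. The maximizer
$\y_{\q}$ has coordinates $(e^{\bc(s)-\q(s)}-1)/n$, clipped to $[0,1]$. So
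$\nabla\phi(\q)=-\y_{\q}$ is explicit and $2$-Lipschitz. The function
\[
\Phi(\q)=\bar h(\q)+\phi(\q)+\tfrac\mu2\|\q\|^2
\]
is thus $\mu$-strongly convex, and its gradient is $\kappa$-Lipschitz for
$\kappa=3+1/\sigma$. Let $\q^*$ minimize $\Phi$, and let $\y^*$ maximize
$\psi$ on $\cY$. We have $h_{\cY}(\q)+\phi(\q)\ge\psi(\y^*)$ for all $\q$.
Equality holds at $\q=\nabla\psi(\y^*)$, whose norm is at most $\rho$.
Consequently
$\psi(\y^*)+\frac\mu2\|\q^*\|^2\le\Phi(\q^*)\le\psi(\y^*)+\frac32\gamma$,
and $\|\q^*\|\le\sqrt3\rho$.

\smallskip\noindent\emph{Step 2: a local step in two rounds.}
Let $\Pi$ be the projection onto the ball $\{\|\bd\|\le\sigma\}$. Given
$\q_0$ and $t,\nu>0$, we show how to find $\g$ such that
\begin{equation}\label{eq:step}
\bd=\Pi(-t\g)\quad\text{satisfies}\quad
\|\g-\nabla\Phi(\q_0+\bd)\|\le\nu .
\end{equation}
Let $\bd^*$ minimize $\Phi(\q_0+\bd)+\|\bd\|^2/(2t)$ on the ball, and put
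$\g^*=\nabla\Phi(\q_0+\bd^*)$. Optimality gives $\bd^*=\Pi(-t\g^*)$. So
\eqref{eq:step} holds whenever $\|\g-\g^*\|\le\nu/(1+\kappa t)$.

In the first round we query $\q_0+\xi_i$ for independent copies
$\xi_1,\xi_2,\dots$ of $\xi$. For every $\bd$ in the ball, the vector
\[
\bo(\q_0+\xi_i)\,\exp\bigl((2\ip{\xi_i}{\bd}-\|\bd\|^2)/(2\sigma^2)\bigr)
\]
has mean $\bar\bo(\q_0+\bd)$ and second moment at most
$\exp(\|\bd\|^2/\sigma^2)\le e$. With no further LP we can therefore run
projected stochastic gradient descent on the problem defining $\bd^*$. We
start at $\bd_0=\mathbf 0$, use the $i$-th answer in step $i$, and take a
step size $\omega\le1/(\kappa+1/t)$. The exact gradient step contracts
distances by the factor $1-\omega\mu$, and $\bd^*$ is a fixed point of the
exact projected step. Hence
\[
\E\|\bd_i-\bd^*\|^2\le(1-\omega\mu)\,\E\|\bd_{i-1}-\bd^*\|^2+e\omega^2,
\]
which gives $\E\|\bd_i-\bd^*\|^2\le(1-\omega\mu)^i\sigma^2+e\omega/\mu$.
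In the second round we estimate $\nabla\Phi$ at the last iterate
$\q_0+\bd_i$ by averaging fresh answers, and call the estimate $\g$. By
Markov's inequality, \eqref{eq:step} holds with any prescribed failure
probability $\pi'$, using a number of samples polynomial in
$\kappa,1/\mu,t,1/t,1/\nu$ and $1/\pi'$.

\smallskip\noindent\emph{Step 3: acceleration.}
Set
\[
\theta=\Bigl(\frac\sigma\rho\Bigr)^{2/3}\le\frac12,\quad
\bar A=\frac{128\kappa}{\mu^2},\quad
T=\Bigl\lceil\frac{10+\ln(\kappa\bar A)}{\theta}\Bigr\rceil,\quad
\nu=\frac{\rho}{4T\bar A},\quad \pi'=\frac{\pi}{2T}.
\]
Start with $A=1/\kappa$ and $\q=\br=\mathbf 0$. While $A<\bar A$, and for
at most $T$ iterations, do the following. Put $\hat A=A/(1-\theta)$, and
apply Step~2 with $\q_0=(1-\theta)\q+\theta\br$ and $t=\theta^2\hat A$.
Write $\bd=-\alpha t\g$, where $\alpha\in(0,1]$ and either $\alpha=1$ or
$\|\bd\|=\sigma$. Replace $A,\q,\br$ by
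\[
A'=(1-\alpha)A+\alpha\hat A,\quad
\q'=\frac{(1-\alpha)A\q+\alpha\hat A(\q_0+\bd)}{A'},\quad
\br'=\br+\frac{\bd}{\theta}.
\]
Assume that \eqref{eq:step} holds in all iterations. Let
$\Delta=\Phi-\Phi(\q^*)$ and $V=A\Delta(\q)+\frac12\|\br-\q^*\|^2$.
Initially $V\le\|\q^*\|^2\le3\rho^2$. By convexity,
\begin{align*}
A'\Delta(\q')-A\Delta(\q)
&\le\alpha\hat A\bigl(\Delta(\q_0+\bd)-(1-\theta)\Delta(\q)
 -\theta\Delta(\q^*)\bigr)\\
&\le\alpha\hat A\,\ip{\nabla\Phi(\q_0+\bd)}{\bd+\theta(\br-\q^*)}.
\end{align*}
If $V\le4\rho^2$, then $\|\bd+\theta(\br-\q^*)\|\le2\rho$. Replacing the
gradient by $\g$ then costs at most $2\rho\hat A\nu\le\rho^2/T$. We use
$\alpha\hat A\g=-\bd/\theta^2$ and add the change of
$\frac12\|\br-\q^*\|^2$ to obtain
\[
V'\le V-\|\bd\|^2/(2\theta^2)+\rho^2/T .
\]
By induction $V\le4\rho^2$ throughout. At most
$8\theta^2\rho^2/\sigma^2=8/\theta$ iterations have $\|\bd\|=\sigma$, and
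each of the others multiplies $A$ by $1/(1-\theta)\ge e^\theta$. So the
loop ends with $A\ge\bar A$, and then
$\|\nabla\Phi(\q)\|^2\le2\kappa\Delta(\q)\le(\mu\rho/4)^2$.

\smallskip\noindent\emph{Step 4: a primal point.}
Strong convexity gives $\|\q-\q^*\|\le\rho/4$, so $\|\q\|\le2\rho$. Since
$\nabla\Phi(\q)=\bar\bo(\q)-\y_{\q}+\mu\q$, we get
$\|\bar\bo(\q)-\y_{\q}\|\le3\mu\rho$. Also,
$h_{\cY}(\q)\le\bar h(\q)\le\ip{\q}{\bar\bo(\q)}+\gamma$, and $\psi$ is
$\rho$-Lipschitz. Therefore
\begin{align*}
\psi(\y^*)\le h_{\cY}(\q)+\phi(\q)
&\le\psi(\y_{\q})+\ip{\q}{\bar\bo(\q)-\y_{\q}}+\gamma\\
&\le\psi(\bar\bo(\q))+9\mu\rho^2+\gamma=\psi(\bar\bo(\q))+10\gamma .
\end{align*}
One more round yields an average of answers that is within $\gamma/\rho$
of $\bar\bo(\q)$ with probability at least $1-\pi/2$. We return this
average. \qed
\end{proof}

Next we run follow-the-regularized-leader (see \cite{SS12}) on a rescaled
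copy of $\cP$. Let $N=\lceil16\ln(1+n)/\epsilon^2\rceil$.

\begin{lemma}\label{lem:online}
Given $\bu\ge0$, one can choose $\z^1,\dots,\z^N\in\cP$ online, where an
arbitrary vector $\bv^j$ with $0\le\bv^j\le\bu$ is revealed after $\z^j$
is chosen, so that with probability at least $1-N\pi$,
\[
\sum_j\ip{\bv^j}{\z^j}\ge h\Bigl(\sum_j\bv^j\Bigr)-\epsilon N\,h(\bu).
\]
This takes $\mathcal O(n^{1/3}\epsilon^{-4}\log^3(n/\epsilon))$ rounds and
time $\mathrm{poly}(n,1/\epsilon,1/\pi)$.
\end{lemma}
\begin{proof}
One LP gives $h(\bu)$. If $h(\bu)=0$, choose all $\z^j=\mathbf 0$.
Otherwise let $\cY=\{\bu\odot\z/h(\bu):\z\in\cP\}$, which lies in the unit
$\ell_1$-ball. An LP over $\cY$ is an LP over $\cP$, and a convex
combination of answers comes with a preimage in $\cP$. Put
$\bc^j(s)=\bv^j(s)/\bu(s)\in[0,1]$, with $0/0=0$. If $\y$ is the image of
$\z$, then $\ip{\bv^j}{\z}=h(\bu)\ip{\bc^j}{\y}$.

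Let $\eta=\epsilon/8$ and
$\psi_j(\y)=\eta\sum_{i<j}\ip{\bc^i}{\y}-\mathcal E(\y)$. We apply
Lemma~\ref{lem:entropy} to $\psi_j$ with $M=\eta N+\ln(1+n)$ and
$\gamma=\eta^2/11$. Let $\y^j$ be the result and $\z^j$ its preimage. The
$N$ applications take the stated number of rounds.

On $\cY$ we have $0\le\mathcal E\le\ln(1+n)$. By Cauchy--Schwarz, the
Hessian of $\mathcal E$ satisfies
$\sum_s\bd(s)^2/(\y(s)+1/n)\ge\|\bd\|_1^2/2$ there. So the exact maximizer
$\y^j_*$ of $\psi_j$ satisfies
\[
\psi_j(\y^j_*)-\psi_j(\y)\ge\|\y-\y^j_*\|_1^2/4\qquad(\y\in\cY).
\]
This gives $\|\y^j-\y^j_*\|_1\le2\eta$. Adding the inequalities for $j$
and $j+1$, each at the other's maximizer, gives
$\|\y^{j+1}_*-\y^j_*\|_1\le2\eta$. Hence
\[
\psi_{j+1}(\y_*^{j+1})\le\psi_j(\y_*^j)+\eta\ip{\bc^j}{\y_*^{j+1}}
\le\psi_j(\y_*^j)+\eta\ip{\bc^j}{\y^j}+4\eta^2 .
\]
We sum over $j$ and use $\psi_1\le0$. For every $\y\in\cY$, this yields
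$\sum_j\ip{\bc^j}{\y-\y^j}\le\ln(1+n)/\eta+4\eta N\le\epsilon N$. \qed
\end{proof}

The error in Lemma~\ref{lem:online} is relative to the initial weights,
which may be far larger than the later ones. We therefore restart on
blocks of doubling length. Let $B=\lceil\log_2(6n^2/\epsilon)\rceil$ and
$t_b=2^{b-1-B}\epsilon$. A \emph{parallel phase} consists of blocks
$b=1,\dots,B$. Block $b$ applies Lemma~\ref{lem:online} with $\bu$ equal
to the current $\w$, and with $\bv^j$ the vector returned by
\textsc{Sweep}$(\z^j,t_b/N)$ in any order.

\begin{lemma}\label{lem:par}
If all applications of Lemma~\ref{lem:online} succeed, a parallel phase is
good.
\end{lemma}
\begin{proof}
Let $\w_b$ be the vector $\w$ before block $b$, let $\w_{B+1}$ be the
final one, and put $H_b=h(\w_b)$. In block $b$ we have
$\w_{b+1}\le\bv^j\le\w_b$. By Lemmata~\ref{lem:sweep} and
\ref{lem:online}, the block gains at least $t_b(H_{b+1}-\epsilon H_b)$.
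Since $t_{b+1}=2t_b$ and $H_b$ is non-increasing, the phase gains at least
\[
(1-2\epsilon)\sum_bt_bH_{b+1}-\epsilon t_1H_1
\ge\epsilon(1-2\epsilon)(1-2^{-B})H_{B+1}-\epsilon^22^{-B}H_1 .
\]
During the phase, $\lambda a_s$ stays in $[-n\tau,\tau]$, and the modular
part of $m_s$, if positive, shrinks by a factor of at most $2$. Thus
\[
\w_1(s)\le\tau+2(\w_{B+1}(s)+\zeta+n\tau)\le2\w_{B+1}(s)+3n\tau ,
\]
and $H_1\le2H_{B+1}+3n^2\tau$. By the choice of $B$, the gain is at least
$\epsilon(1-4\epsilon)H_{B+1}-\epsilon^2\tau/2$. At the final point $\x'$
we have $H_{B+1}\ge\sum_{s\in S}m_s(\x')-n\zeta$ for all $S\in\cI$. This
implies \eqref{eq:good}. \qed
\end{proof}

There are $KB$ blocks in total. Taking $\pi=1/(2nKBN)$ and applying
Lemma~\ref{lem:phases}, we obtain the second main result.

\begin{theorem}\label{thm:par}
With parallel phases, Algorithm~\ref{alg:main} uses
$\mathcal O(n^{1/3}\epsilon^{-5}\log^4(n/\epsilon))$ rounds and time
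$\mathrm{poly}(n,1/\epsilon)$. Its output lies in $\cP$ and, with
probability at least $1-1/n$, satisfies \eqref{eq:target} for every
$S\in\cI$.
\end{theorem}

\section{Additional Results}\label{sec:additional}
\subsection{Long Steps without Sweeps}
With a modular term, increasing the step size of the original algorithm
cannot give a sublinear number of LPs.

\begin{proposition}
The algorithm of \cite{SWXZ22}, run with step size $\delta=1/T$, needs
$T\ge n/6$ to guarantee even $F(\x)+L(\x)\ge-\tau$.
\end{proposition}
\begin{proof}
Take $f(S)=\min\{|S|,1\}$, $\ell(S)=-|S|/3$ and $\cP=[0,1]^n$, so that
$\tau=1$. In the first LP every element has weight
$(1+\delta)^{-1/\delta}-1/3>0$. So $\x\ge\delta\one$ from the first step
on, and $F(\x)+L(\x)\le1-n/(3T)$. \qed
\end{proof}

\subsection{Monotone Case}
For monotone $f$, the same resources give the coefficients of
\cite{SVW17,Feldman21} up to a factor $1-6\epsilon$.

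\begin{theorem}
Let $f$ be monotone. Within the bounds of Theorem~\ref{thm:seq}, and also
within those of Theorem~\ref{thm:par}, one can find $\y\in\cP$ such that,
with probability at least $1-1/n$, every $S\in\cI$ satisfies
\[
F(\y)+L(\y)\ge(1-6\epsilon)\Bigl(\bigl(1-\tfrac1e\bigr)f(S)+\ell^+(S)\Bigr)
-\ell^-(S)-\epsilon\tau .
\]
\end{theorem}
\begin{proof}
Keep a second vector $\y$, initially $\mathbf 0$, and add $\delta\z(s)$ to
$\y(s)$ whenever a sweep updates $\x(s)$. Then $\x\le\y\in\cP$. Replace
$L(\x)$ by $L(\y)$ in $G$ and $\Gamma_k$, and redefine
$m_s(\x)=\lambda a_s(\x)+\ell(s)$.

An update still increases $G$ by $\delta\z(s)m_s(\x)$. The function $m_s$
is non-increasing, because $a_s=a_s^+$ is. We still have
$\lambda a_s\le m_s+\ell^-(s)$, and the modular part of $m_s$ is now
constant. These are the only facts about the modular part used in
Lemmata~\ref{lem:sweep}, \ref{lem:seq} and \ref{lem:par}, so all phases
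are good.

By monotonicity, \eqref{eq:residual} now holds without the factor
$(1-\epsilon)^k$. We repeat the proof of Lemma~\ref{lem:phases} with
$\sum_k\epsilon\lambda_k=1-(1+\epsilon)^{-K}\ge(1-\epsilon)(1-1/e)$. This
gives the stated bound for $F(\x)+L(\y)$, and $F(\y)\ge F(\x)$. \qed
\end{proof}

\section{Inapproximability Results}\label{sec:hard}
In this section $f$ is monotone, $\ell=0$ and $\tau=1$, while $f(OPT)$
tends to infinity with $n$. So an additive error $\mathcal O(\tau)$ does
not affect the bounds. The algorithm may output any point, including one
outside the convex hull of the answers it has seen. The instances are
random, and we fix the coins of the algorithm.

For $C\subseteq\cS$ and an integer $d\ge0$, let
$\cM(C,d)=\{S:|S\setminus C|\le d\}$. This is a matroid with rank function
$\min\{|U|,|U\cap C|+d\}$. By the greedy algorithm, its maximum weight
under $\w$ is
\begin{equation}\label{eq:levels}
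\int_0^\infty\min\{|U_t|,\,|U_t\cap C|+d\}\,dt,\qquad
U_t=\{s:\w(s)>t\}.
\end{equation}
Each $\w$ has at most $n$ non-empty \emph{level sets} $U_t$. Our families
$\cI$ are unions of an ordered list of such matroids, and $\cP$ is the
convex hull of their indicator vectors. The oracle returns the greedy
solution, with fixed tie-breaking, of the first matroid that attains the
maximum. In particular, $\cP$ is down-closed and solvable in polynomial
time.

We use the Chernoff bound $\Pr[X\ge b]\le2^{-b}$, valid for a sum $X$ of
independent indicators and $b\ge6\E[X]$. The next lemma limits what can be
gained by guessing.

\begin{lemma}\label{lem:guess}
Let $c_i\in[0,1]$, and let $X_i$ be independent indicators with
$\E[X_i]\le1/2$. For $\Lambda>0$, with probability at least
$1-e^{-\Lambda}$,
\[
\sum_ic_iX_i\le3\sum_ic_i(1-X_i)+2\Lambda .
\]
\end{lemma}
\begin{proof}
We have $\E[\exp(c_i(X_i-3(1-X_i))/2)]\le(e^{c_i/2}+e^{-3c_i/2})/2$. The
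right side is convex in $c_i$ and at most $1$ at $c_i=0$ and $c_i=1$.
Multiply over $i$ and apply Markov's inequality. \qed
\end{proof}

The first construction hides a good set behind heavier sets of low value,
as in \cite{BZ19}. To make it work against fractional solutions, we also
hide which of those sets are feasible.

\begin{theorem}\label{thm:lbseq}
Let $n$ be a square and $d=\lceil2\log_2n\rceil$. There are a fixed
coverage function $f$ and a distribution over down-closed polytopes with
the following property. If an algorithm knows $f$ and solves at most
$T\le\sqrt n$ LPs, then with probability $1-o(1)$ its output $\x$ is
infeasible or satisfies
\[
F(\x)\le\frac{14(T+5d)}{\sqrt n}\,f(OPT).
\]
\end{theorem}
\begin{proof}
Split $\cS$ into $k=\sqrt n$ rows $C_1,\dots,C_k$ of size $k$, and let
$f(S)$ count the rows that $S$ meets. Each row is \emph{open}
independently with probability $1/2$, and \emph{closed} otherwise. The set
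$O$ contains each element of an open row independently with probability
$1/(6k)$. The list consists of $\cM(C_j,d)$ for the open rows, then
$\cM(\emptyset,d)$, and last $\cM(O,0)$. The rows meet $O$ independently,
each with probability at least $(1-e^{-1/6})/2>1/14$. So
$f(OPT)\ge k/14$ with probability $1-o(1)$.

Consider a \emph{reference run} in which $\cM(O,0)$ is removed from the
list. Condition on the open rows. The queries of this run are then fixed.
If no row is open, then $O=\emptyset$ and the two runs coincide.
Otherwise, for a level set $U$ of a query, let $\bar u$ be the average of
$|U\cap C_j|$ over the open rows. Then $\E|U\cap O|\le\bar u/6$. So with
probability at least $1-2^{-d}$,
\[
|U\cap O|\le\min\{|U|,\max\{d,\bar u\}\}
=\max\{\min\{|U|,d\},\bar u\}.
\]
The right side is at most the average rank of $U$ in the matroids of the
open rows. If this holds for all level sets of a query, then by
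\eqref{eq:levels} some open row has a matroid at least as good as
$\cM(O,0)$. Thus the true run equals the reference run with probability at
least $1-Tn2^{-d}=1-o(1)$.

Now drop the conditioning. A query of the reference run can be answered by
sorting all rows by the value \eqref{eq:levels} of $\cM(C_j,d)$ and
inspecting them until an open one is found. So at most $T$ inspected rows
are open. Given all inspections, the output $\x$ is fixed, and the other
rows are still open independently with probability $1/2$.

Put $c_j=\min\{1,\x(C_j)\}$, so that $F(\x)\le\sum_jc_j$. A feasible set
has at most $d$ elements in closed rows. So if $\x\in\cP$, the closed rows
contribute at most $d$ to this sum. By Lemma~\ref{lem:guess} with
$\Lambda=d/2$, outside an event of probability $o(1)$, the uninspected
open rows then contribute at most $4d$. Hence $F(\x)\le T+5d$. \qed
\end{proof}

For the second bound we hide layers that can be learned only one per
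round, in the manner of \cite{KUW88,Nem94}. Each layer is also a hidden
set of low rank for $f$, as in \cite{GHIM09,SF11}.

\begin{theorem}\label{thm:lbpar}
Let $Q\ge n$, $\Lambda=\lceil4\ln Q\rceil$ and $D\ge1$, with
$D^3\Lambda\le n/16$. There is a distribution over matroid rank functions
$f$ and down-closed polytopes with the following property. If an algorithm
uses at most $D$ rounds and at most $Q$ LPs and value queries in total,
then with probability $1-o(1)$ its output $\x$ is infeasible or satisfies
\[
F(\x)\le96\sqrt{D^3\Lambda/n}\;f(OPT).
\]
\end{theorem}
\begin{proof}
Put $p=\sqrt{D\Lambda/n}$, $b=2D\Lambda$ and $r=\lfloor pn/6\rfloor$. For
$j=1,\dots,D+1$ let
\[
p_j=p\,e^{-(j-1)/D},\qquad d_j=(D+1-j)D\Lambda .
\]
Each element independently joins $C_j$ with probability $p_j$, and joins
$C_0$ with the remaining probability $p_0$. Since $(D+1)p\le1/2$, we have
$p_0\ge1/2$. The list consists of $\cM_j=\cM(C_j,d_j)$ for
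$j=1,\dots,D+1$. Write $C_{[i]}=C_1\cup\dots\cup C_i$, and for
$0\le i\le D$ define
\[
f_i(S)=\min\Bigl\{r,\ |S\setminus C_{[i]}|
+\sum_{j=1}^i\min\{|S\cap C_j|,b\}\Bigr\}.
\]
The objective is $f=f_D$, the rank function of a truncated partition
matroid. The set $C_{D+1}$ is feasible, and its expected size $pn/e$ tends
to infinity. So $f(OPT)=r\ge pn/12$ with probability $1-o(1)$.

In the \emph{reference run}, the LPs of round $i$ are answered using only
$\cM_1,\dots,\cM_i$. Value queries made after exactly $i$ rounds are
answered by $f_i$. We show that these answers are correct with high
probability.

An LP of round $i$ is determined by $C_1,\dots,C_{i-1}$. Condition on
these sets. The other elements choose their classes independently, with
probabilities proportional to $p_0,p_i,\dots,p_{D+1}$. For a level set $U$
and $j>i$, a computation element by element gives
\[
\E\bigl[(p_i/p_j)^{|U\cap C_j|-|U\cap C_i|}\bigr]=1 .
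\]
As $p_i/p_j\ge e^{1/D}$, Markov's inequality shows that
$|U\cap C_j|-|U\cap C_i|\le D\Lambda\le d_i-d_j$ with probability at least
$1-e^{-\Lambda}$. If this holds for all $U$ and $j$, then by
\eqref{eq:levels} no later matroid is better than $\cM_i$, and the answer
is correct.

A value query $S$ made after $i$ rounds is determined by $C_1,\dots,C_i$.
Condition on these sets, and fix $S'\subseteq S\setminus C_{[i]}$ of size
$\min\{r,|S\setminus C_{[i]}|\}$. For $j>i$ we have
$\E|S'\cap C_j|\le2pr\le b/6$. So $|S'\cap C_j|\le b$ with probability at
least $1-2^{-b}\ge1-e^{-\Lambda}$. If this holds for all $j>i$, then
\[
f_i(S)\ge f(S)\ge f\bigl(S'\cup(S\cap C_{[i]})\bigr)=f_i(S).
\]
By a union bound, the true run equals the reference run with probability
at least $1-QnDe^{-\Lambda}\ge1-1/Q$.

The output $\x$ of the reference run is determined by $C_1,\dots,C_D$.
Given these sets, each other element independently joins $C_{D+1}$ with
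probability at most $1/2$, and joins $C_0$ otherwise. By
Lemma~\ref{lem:guess}, $\x(C_{D+1})\le3\x(C_0)+2\Lambda$ with probability
$1-o(1)$. If $\x\in\cP$, then $\x(C_0)\le d_1=D^2\Lambda$, and hence
\[
F(\x)\le Db+\x(C_0)+\x(C_{D+1})\le8D^2\Lambda .
\]
Dividing by $f(OPT)\ge\sqrt{D\Lambda n}/12$ completes the proof. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For fixed accuracy, the relaxation of modular plus non-monotone submodular
maximization over a down-closed polytope takes $\Theta(\sqrt n)$ linear
programs, or $\widetilde\Theta(n^{1/3})$ rounds of them. These amounts
suffice for the full guarantee of the measured continuous greedy with
adaptive weights, and they are necessary for any constant factor. We have
not determined the best dependence on $\epsilon$ or the exact logarithmic
factors in the number of rounds. We also leave open whether the factors
above $1/e$ known for $\ell=0$ can be reached within the same bounds.

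\end{document}
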